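\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\HH}{\mathbb H}
\newcommand{\A}{\mathbf A}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\rr}{\mathbf r}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sparse Phase Retrieval from the Lowest $2k$ or $4k-1$ Fourier Magnitudes on a Generic Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a $k$-sparse signal, supported on a known grid of $n$ points, from unmasked Fourier magnitudes at prescribed frequencies. The grid is assumed generic in an algebraic sense. This holds for almost every grid, and for explicit, arbitrarily small perturbations of the DFT grid. We show that the $2k$ lowest magnitudes determine every real $k$-sparse signal with at least three non-zero entries up to sign, and that any $4k-1$ integer frequencies determine every such complex signal up to global phase. Earlier guarantees for low-pass magnitudes required on the order of $k^2$ measurements. For generic grids on the line with $n\ge 2k$ and odd $k\ge3$, neither count can be lowered for consecutive frequencies. We also show that for Vandermonde matrices with algebraically independent nodes (and conjugate nodes, in the complex case), any $2k$ real or $4k-2$ complex rows determine every $k$-sparse signal. These results concern uniqueness and stability; we do not give an efficient decoder.
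\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\HH$ be $\R$ or $\C$, and let $\x\in\HH^n$ have at most $k$ non-zero entries. Sparse phase retrieval asks for $\x$, up to a global phase, given
\begin{equation}\label{eq:model}
\mathbf y=|\A\x|,
\end{equation}
where $\A$ is a known $m\times n$ matrix and the modulus is taken entry by entry. In crystallography and optics, $\A$ is a Fourier matrix \cite{Millane}, and often only its low frequencies are observable.

For unstructured matrices, few measurements are needed. Building on \cite{Balan}, Ak\c{c}akaya and Tarokh \cite{AT} and Wang and Xu \cite{WX} showed that $2k$ generic real rows, or $4k-2$ generic complex rows, determine every $k$-sparse signal, and that $2k$ is necessary in the real case. The benchmark in \cite{AT} is the linear problem, whose threshold is also $2k$. That threshold is attained by Vandermonde matrices, and in particular by the lowest Fourier frequencies \cite{AT08}. It is natural to ask whether these matrices remain as good as generic ones once the phases are lost.

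The known bounds leave a large gap. The Fourier intensity of a $k$-sparse signal is a sum of up to $k^2-k+1$ exponentials, and existing arguments recover this sum as if its coefficients were unrelated. Ranieri et al.\ \cite{Ranieri} studied uniqueness from the complete intensity. Ohlsson and Eldar \cite{OE} and Chen, Eldar and Goldsmith \cite{CEG} use about $2k^2$ magnitudes, and Beinert and Plonka \cite{BP} use about $\frac32k^2$. The last two papers allow off-grid positions and provide algorithms. On a known generic grid, the same linearization gives $2k^2-2k+1$.

For Vandermonde matrices with $d$ complex collision-free nodes, Beinert and Hasannasab \cite{BH} use $d^2$ consecutive rows. For $d$ positive nodes, $2d-1$ rows suffice \cite{AKT,Rajaei}, which gives $4k-1$ for $k$-sparse real signals. Linear counts are also known for other designed matrices; see for instance \cite{Kap}, which treats almost all signals. The arguments of \cite{AT,WX} vary each row of $\A$ independently, so they do not apply when the frequencies are prescribed.

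In this note, we close the gap for generic grids. We show that the $2k$ lowest Fourier magnitudes suffice for real signals and that $4k-1$ suffice for complex signals, apart from the unavoidable ambiguities of signals with one or two non-zero entries. The amplitudes are arbitrary, and the counts do not depend on $n$. The complex count holds for every set of integer frequencies, in every spatial dimension. For generic Vandermonde matrices, we obtain exactly the counts of \cite{AT,WX}.

The proof measures the terms of the intensity difference with a non-Archimedean valuation. Each zero of the difference then singles out a new entry of a matrix of rank two, and the rank limits the patterns these entries can form. Counting zeros by dominant terms is the classical Newton polygon method; see \cite{Lenstra,KPTT} for its use with sparse polynomials. Counting entries of a low-rank matrix along diagonals is familiar from determinantal ideals \cite{Sturmfels}, rank-metric codes \cite{Roth} and low-rank recovery \cite{FS}. The main difficulty here is specific to Fourier measurements: they see the main diagonal of the matrix only through its trace.

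Section \ref{sec:results} states the results, Section \ref{sec:proof} proves them, and Section \ref{sec:conc} discusses their limits.

\section{Problem Statement and Main Results}\label{sec:results}

A \emph{grid} is a list of points $\tau_1,\dots,\tau_n\in\R^D$. Given a finite set $\Omega\subset\Z^D$ of frequencies, its Fourier matrix has entries
\begin{equation}\label{eq:fourier}
A_{\omega j}=e^{-\mathrm i\langle\omega,\tau_j\rangle},\qquad \omega\in\Omega,\quad 1\le j\le n .
\end{equation}
We call the grid \emph{generic} if the $nD$ numbers $e^{\mathrm i\tau_{j,s}}$, formed from the coordinates of its points, are algebraically independent over $\Q$. Almost every grid is generic. For an explicit example, let $p_j$ be the $j$th prime, let $\epsilon\ne0$ be rational, and put
\[
\tau_j=2\pi j/n+\epsilon\sqrt{p_j}.
\]
This grid is generic by the Lindemann--Weierstrass theorem, which states that the exponentials of $\Q$-linearly independent algebraic numbers are algebraically independent \cite{Baker}.

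Throughout, $1\le k\le n$, and $\|\x\|_0$ is the number of non-zero entries of $\x$. We consider the decoder
\begin{equation}\label{eq:l0}
\min_{\z\in\HH^n}\|\z\|_0\quad\text{subject to}\quad |\A\z|=\mathbf y .
\end{equation}
For a Fourier matrix, $|\A\x|^2$ is a linear function of the autocorrelation coefficients
\[
\rr(\x)=\big(\|\x\|_2^2,\ (x_j\bar x_l)_{j\ne l}\big).
\]
These are therefore the most that any number of magnitudes can reveal.

\begin{thm}\label{thm:main}
Let $\A$ be the Fourier matrix of a generic grid in $\R^D$. Suppose that either
\begin{enumerate}
\item[(a)] $\HH=\R$ and $|\Omega\cup(-\Omega)|\ge4k-1$, or
\item[(b)] $\HH=\C$ and $|\Omega|\ge 4k-1$.
\end{enumerate}
Then there is $c>0$, depending on $\A$ and $k$, such that all $k$-sparse $\x,\z\in\HH^n$ satisfy
\begin{equation}\label{eq:stable}
\big\||\A\x|^2-|\A\z|^2\big\|_2\ \ge\ c\,\|\rr(\x)-\rr(\z)\|_2 .
\end{equation}
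For such $k$ and $\Omega$, the grids for which (\ref{eq:stable}) holds with some $c>0$ form an open set of full measure.
\end{thm}

\begin{coro}\label{cor:l0}
Under the hypotheses of Theorem \ref{thm:main}, every $\x\in\HH^n$ with $3\le\|\x\|_0\le k$ is the unique solution of (\ref{eq:l0}) up to global phase. On the line, it suffices to measure at $\omega=0,\dots,2k-1$ for real signals, and at $|\omega|\le 2k-1$ for complex signals.
\end{coro}

The restriction $\|\x\|_0\ge3$ is needed. All unit spikes have the same Fourier magnitudes, and so do $(x_1,x_2,0,\dots,0)$ and $(\bar x_2,\bar x_1,0,\dots,0)$. The next result shows that both counts are exact for odd $k$, and nearly so for even $k$.

\begin{thm}\label{thm:lower}
Consider a generic grid on the line, with $k\ge3$ and $n\ge2k$. Put $m_0=2k-1$ if $k$ is odd, and $m_0=2k-2$ if $k$ is even. The uniqueness conclusion of Corollary \ref{cor:l0} fails over $\R$ for every set of at most $m_0$ integer frequencies. It fails over $\C$ for every set of at most $2m_0$ consecutive integer frequencies.
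\end{thm}

For generic nodes off the unit circle, no signals are exceptional.

\begin{thm}\label{thm:vand}
Let $A_{\omega j}=t_j^{\omega}$, where $\omega$ ranges over any $m$ distinct integers.
\begin{enumerate}
\item[(a)] If $t_1,\dots,t_n\in\R$ are algebraically independent over $\Q$ and $m\ge2k$, then (\ref{eq:l0}) recovers every $k$-sparse $\x\in\R^n$ up to sign.
\item[(b)] If $t_1,\bar t_1,\dots,t_n,\bar t_n\in\C$ are algebraically independent over $\Q$ and $m\ge4k-2$, then (\ref{eq:l0}) recovers every $k$-sparse $\x\in\C^n$ up to global phase.
\end{enumerate}
\end{thm}

Examples are $t_j=e^{\sqrt{p_j}}$ and $t_j=e^{(1+\mathrm i)\sqrt{p_j}}$. Finally, with a larger constant, a linear count holds on subsets of a uniform grid that have no repeated difference.

\begin{thm}\label{thm:golomb}
Let $g_1,\dots,g_n$ be a Golomb ruler, that is, integers whose differences $g_j-g_l$, $j\neq l$, are distinct. Let $\tau_j=\gamma g_j$, where $\gamma\in\R$ and $e^{\mathrm i\gamma}$ is transcendental. If $\Omega\subset\Z$ and $|\Omega|\ge24k$, then $|\A\x|=|\A\z|$ implies $\rr(\x)=\rr(\z)$ for all $k$-sparse $\x,\z\in\C^n$.
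\end{thm}

\section{Proof of Main Results}\label{sec:proof}

\subsection{Notation}\label{sub:notation}

\emph{Supports.} We write $[d]=\{1,\dots,d\}$. Given two $k$-sparse vectors $\x,\z$, enlarge their supports to sets $\I,\J$ of size $k$, and discard all other indices. After relabeling,
\[
\I=[k],\qquad \J=\{h+1,\dots,d\},\qquad d=k+h,\qquad 0\le h\le k .
\]
A $d\times d$ matrix over a field is \emph{admissible} if it has the form $\X=\x\x'^T-\z\z'^T$, with $\x,\x'$ supported in $\I$ and $\z,\z'$ supported in $\J$. Thus $\x\x^*-\z\z^*$ is admissible, and so is the transpose of an admissible matrix. An admissible matrix has the following properties.
\begin{enumerate}
\item[(X1)] Its rank is at most two.
\item[(X2)] $X_{jl}=0$ if one of $j,l$ is at most $h$ and the other exceeds $k$. In particular, $X_{jl}=0$ if $|j-l|\ge k$.
\item[(X3)] The rows $j\le h$ together have rank at most one, and so do the columns $l>k$.
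\end{enumerate}

\emph{Cells.} A \emph{cell} is a position $(j,l)$, with row $j$ and column $l$. A cell \emph{precedes} another if it has a larger column, or the same column and a smaller row. A \emph{$p$-chain} is a sequence of $p$ cells whose rows and columns both strictly decrease. Thus $(P,Q)$ is a $2$-chain exactly when $P$ precedes $Q$ and has a larger row. Cells with a common value of $l-j$ form a chain.

\emph{Degrees.} Let $\Gamma$ be a totally ordered abelian group containing $\R$ as an ordered subgroup. We take $\Gamma=\R$ except in the proof of (\ref{eq:stable}). A \emph{degree} on a field $K$ is the negative of a valuation: a map $\deg:K\to\Gamma\cup\{-\infty\}$, equal to $-\infty$ exactly at $0$, such that
\[
\deg(uv)=\deg u+\deg v,\qquad \deg(u+v)\le\max(\deg u,\deg v).
\]
If one term of a finite sum has larger degree than all the others, then the sum has that degree.

Algebraically independent complex numbers can be given arbitrary real degrees. Indeed, the weighted degree of polynomials defines a degree on the field they generate over $\Q$. A real-valued valuation extends to any larger field \cite{EP}, and hence to $\C$. We need no compatibility with complex conjugation.

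\emph{Ties.} Consider a non-empty finite family of \emph{lines} $\theta\mapsto u_i+s_i\theta$, with $u_i\in\Gamma$, $\theta\in\R$ and distinct real slopes $s_i$. Lines with $u_i=-\infty$ are always omitted. A line is \emph{maximal} at $\theta$ if it attains the maximum of the family there. The point $\theta$ is a \emph{tie} if at least two lines are maximal. Adding the two defining inequalities gives:
\begin{enumerate}
\item[(T)] If $\theta<\theta'$, every slope maximal at $\theta'$ is at least every slope maximal at $\theta$.
\end{enumerate}
So the smallest maximal slope strictly increases from one tie to the next, as does the largest. In particular, $s$ lines have at most $s-1$ ties.

\subsection{A Determinant Lemma}

For a matrix $\X$ over $K$ and real weights $\alpha_j,\beta_l$, put
\begin{equation}\label{eq:L}
L_{jl}(\theta)=\deg X_{jl}+(\alpha_j+\beta_l)\theta .
\end{equation}

\begin{lem}\label{lem:det}
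Let $\theta_1<\dots<\theta_p$, and let $(j_1,l_1),\dots,(j_p,l_p)$ be positions of non-zero entries of $\X$ with $\alpha_{j_1}>\dots>\alpha_{j_p}$. Then $\det(X_{j_sl_i})_{s,i\in[p]}\ne0$ under either of the following conditions.
\begin{enumerate}
\item[(i)] $L_{j_sl_i}(\theta_i)\le L_{j_il_i}(\theta_i)$ for all $s,i$.
\item[(ii)] $p\le3$, the $\theta_i$ are integers in $[-W,W]$, $\alpha_j=B^j$ with $B=8W+3$, and
\[
L_{j_sl_i}(\theta_i)\le L_{j_il_i}(\theta_i)+\alpha_{j_s}/2\quad\text{for all }s,i .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $\sigma$ be a permutation, other than the identity, whose term in the determinant is non-zero. The degree of this term minus that of the identity term is
\begin{equation}\label{eq:perm}
\sum_i\big[L_{j_{\sigma(i)}l_i}(\theta_i)-L_{j_il_i}(\theta_i)\big]
-\sum_s\alpha_{j_s}\big(\theta_{\sigma^{-1}(s)}-\theta_s\big).
\end{equation}
It suffices to show that this is negative. Under (i), the first sum is at most zero, and the second is positive by the strict rearrangement inequality.

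Under (ii), let $s$ be the least index moved by $\sigma$, and put $\alpha=\alpha_{j_s}$. Fixed indices contribute nothing. At most two other indices are moved, and their rows have weight at most $\alpha/B$. So the first sum is at most $\alpha/2+\alpha/B$. Since $\sigma^{-1}(s)>s$, the second is at least $\alpha-4W\alpha/B$. Hence (\ref{eq:perm}) is negative.
\end{proof}

\subsection{Proof for the Vandermonde Case}

We first prove Theorem \ref{thm:vand}, where the method is simplest. Let $\x,\z$ be $k$-sparse with $|\A\x|=|\A\z|$.

\subsubsection{Real Nodes}
Suppose that $\mathbf u=\x-\z$ and $\mathbf v=\x+\z$ are both non-zero. Give the $t_j$ distinct degrees $\alpha_j$, the largest ones going to $\I\cap\J$. At each sample $\omega$, one of $\sum_ju_jt_j^\omega$ and $\sum_jv_jt_j^\omega$ vanishes. So $\omega$ is a tie of the family $\deg u_j+\alpha_j\theta$ or of the family $\deg v_j+\alpha_j\theta$. If $h=0$, this gives $m\le2k-2$.

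Let $h\ge1$. By (T), each family has at most $k-h$ ties whose steepest maximal line has its index in $\I\cap\J$. At any other tie, all maximal lines have indices outside $\I\cap\J$. For these $2h$ indices $u_j=\pm v_j$, so the two families share these lines, which have at most $2h-1$ ties among themselves. Thus $m\le 2(k-h)+2h-1=2k-1$. This proves (a).

\subsubsection{Complex Nodes}
Suppose that $\X=\x\x^*-\z\z^*\ne0$. Choose $\deg t_j=\alpha_j=j$ and $\deg\bar t_l=\beta_l=-dl$. The slopes in (\ref{eq:L}) are distinct, and they increase in the order of precedence of the cells. Since
\[
\sum_{j,l}X_{jl}(t_j\bar t_l)^\omega=0
\]
at each sample, the samples $\omega_1<\dots<\omega_m$ are ties.

At each of $\omega_1,\dots,\omega_m,\omega_m+1$, select the cell whose line is maximal and has the smallest slope. By (T), this gives $m+1$ distinct cells, in order of precedence. They contain no $3$-chain, by Lemma \ref{lem:det}(i) and (X1). So each value of $l-j$ occurs at most twice. By (X2) there are $2k-1$ possible values, and hence $m+1\le4k-2$. For $m\ge4k-2$ we conclude that $\x\x^*=\z\z^*$, which proves (b). \hfill$\square$

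\subsection{Proof for the Fourier Case}\label{sub:fourier}

For a Fourier matrix and $\X=\x\x^*-\z\z^*$, the intensity difference is
\begin{equation}\label{eq:F}
F(\omega)=|(\A\x)_\omega|^2-|(\A\z)_\omega|^2=\tr\X+\sum_{j\ne l}X_{jl}A_{\omega j}A_{\omega l}^{-1}.
\end{equation}
We must now take $\beta_l=-\alpha_l$ in (\ref{eq:L}). The relevant family consists of the lines $L_{jl}$ with $j\ne l$ and the constant line $\deg\tr\X$. We denote its maximum by $E(\theta)$, and ties refer to this family. A diagonal entry may have degree larger than $E(\theta)$, so the argument above no longer applies as it stands.

\begin{prop}\label{prop:ties}
Let $W\ge1$, $B=8W+3$ and $\alpha_j=B^j$. Let $\X$ be an admissible matrix over a field with a degree, with non-zero trace or a non-zero off-diagonal entry. Then at most $4k-2$ integers in $[-W,W]$ are ties.
\end{prop}

We prove this in the next five steps, and then deduce Theorem \ref{thm:main}.

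\subsubsection{Preliminary Lemmas}
The first lemma describes the large diagonal entries. It holds for any real weights with $\beta_l=-\alpha_l$.

\begin{lem}\label{lem:two}
Let $\X$ have rank at most two, and put $M=\max_j\deg X_{jj}$. Suppose that $M>E(\theta)>-\infty$. Then $M$ is attained at exactly two indices $a<b$, and $\Delta=X_{aa}X_{bb}-X_{ab}X_{ba}$ has degree $2M$. Moreover, $L_{jl}(\theta)<E(\theta)$ whenever $j,l\notin\{a,b\}$.
\end{lem}

\begin{proof}
Since $\deg\tr\X<M$, at least two indices $a<b$ attain $M$. We have $\deg(X_{ab}X_{ba})=L_{ab}(\theta)+L_{ba}(\theta)<2M$, so $\deg\Delta=2M$. Let $j,l\notin\{a,b\}$, possibly with $j=l$. The minor on rows $a,b,j$ and columns $a,b,l$ vanishes, so
\[
\Delta X_{jl}=X_{ja}X_{bb}X_{al}+X_{jb}X_{aa}X_{bl}-X_{ja}X_{ab}X_{bl}-X_{jb}X_{ba}X_{al}.
\]
Taking degrees and adding $(\alpha_j-\alpha_l)\theta$ gives $2M+L_{jl}(\theta)\le M+2E(\theta)$. Thus $L_{jl}(\theta)<E(\theta)$. The case $j=l$ shows that no third index attains $M$.
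\end{proof}

The next two lemmas are combinatorial. They concern \emph{upper cells}, those with $1\le j<l\le d$. For a set $Z$ of upper cells, let $V(Z)$ be the set of indices occurring in $Z$ as a row or a column. An index of a cell $Q\in Z$ is \emph{new} if it occurs in no cell of $Z$ preceding $Q$.

\begin{lem}\label{lem:nested}
Let $Z$ be a non-empty set of upper cells.
\begin{enumerate}
\item[(i)] If $Z$ has no $2$-chain, then $|Z|\le|V(Z)|-1$.
\item[(ii)] If, for some index $b$, every $2$-chain of $Z$ has its first cell in row $b$ and its second in column $b$, then $|Z|\le|V(Z)|$.
\end{enumerate}
Either bound drops by one if a cell other than the first has two new indices.
\end{lem}

\begin{proof}
Suppose that $Q=(j,l)$ has no new index. Earlier columns are at least $l$, so $Z$ contains a cell $(j,l')$ with $l'>l$. If $Z$ also contained $(j',l)$ with $j'<j$, then $((j,l'),(j',l))$ would be a $2$-chain. Both hypotheses forbid it, since $j\ne l$. So $Q$ is the first cell in its column, and $l$ is the row of an earlier cell $P$. Then $(P,Q)$ is a $2$-chain. This is impossible under (i), and forces $l=b$ under (ii).

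Hence every cell has a new index under (i), and all but at most one do under (ii). The first cell has two. Counting new indices gives the claims.
\end{proof}

\begin{lem}\label{lem:comb}
Let $a\in[d]$, and let $H$ be a set of upper cells, all in columns $l\ge a$. Suppose that every $3$-chain of $H$ has a cell in row $a$ and a cell in column $a$. Then $|H|\le2d-2$.
\end{lem}

\begin{proof}
If column $a$ is empty, there is no $3$-chain, so each of the $d-1$ values of $l-j$ occurs at most twice. Otherwise let $u$ be the smallest row in column $a$, and put $U=\{u+1,\dots,a-1\}$. Column $a$ has at most $|U|+1$ cells. The set $H_0$ of the remaining cells has no $3$-chain. Appending $(u,a)$ to a $2$-chain shows:
\begin{enumerate}
\item[$(*)$] A $2$-chain of $H_0$ whose rows both exceed $u$ has a cell in row $a$.
\end{enumerate}

Let $Z_1$ be the set of cells that are the second member of a $2$-chain of $H_0$, and let $Z_2=H_0\setminus Z_1$. Neither set contains a $2$-chain. If $Z_1$ is empty, then $|H|\le(d-1)+(a-1)$ and we are done. Otherwise both sets are non-empty, $a<d$, and it suffices to prove
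\begin{equation}\label{eq:goal}
|Z_1|+|Z_2|\le 2d-3-|U| .
\end{equation}
Put $V=V(Z_1)\cap V(Z_2)$. Lemma \ref{lem:nested}(i) gives
\begin{equation}\label{eq:count}
|Z_1|+|Z_2|\le d+|V|-2 .
\end{equation}
No cell of $Z_1$ is in column $d$, so $d\notin V$. If $V\cap U=\emptyset$, then (\ref{eq:goal}) follows.

Suppose that $V\cap U\ne\emptyset$. The indices in $U\cup\{a\}$ occur in $H_0$ only as rows. Let $Q\in Z_1$ have row $i\in U$. By $(*)$, it is preceded by a cell $P\in H_0$ in row $a$. Every cell of $Z_2$ with row in $U$ precedes $P$, since otherwise it would belong to $Z_1$. It therefore precedes $Q$, and by $(*)$ its row is at most $i$. Taking $i=\min(V\cap U)$ shows that $|V\cap U|=1$. So $|V|\le d-|U|$, and we need to save one more in (\ref{eq:count}).

If $a\notin V(Z_1)$, then $|V|\le d-1-|U|$, which suffices. Otherwise let $Q'$ be the first cell of $Z_1$ in row $a$. Rows are non-decreasing along $Z_1$, and some row of $Z_1$ lies in $U$. So $Q'$ has an immediate predecessor $Q''$ in $Z_1$, and the row of $Q''$ lies in $U$. Choose a $2$-chain $(P',Q')$ in $H_0$. The row of $P'$ exceeds $a$, so by $(*)$ the cell $P'$ does not precede $Q''$. Thus the column of $Q''$ is at least that of $P'$, which exceeds that of $Q'$. Both indices of $Q'$ are therefore new in $Z_1$, and Lemma \ref{lem:nested} lowers (\ref{eq:count}) by one.
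\end{proof}

\subsubsection{Selecting the Cells}
We now take $\X$ and the weights as in Proposition \ref{prop:ties}. The slopes $\alpha_j-\alpha_l$, $j\ne l$, are distinct and non-zero. The negative ones belong to the upper cells, and they increase in the order of precedence.

At each tie, some maximal line has non-zero slope. Replacing $\X$ by $\X^T$ and $\theta$ by $-\theta$ reverses the signs of the slopes. It therefore suffices to show that at most $2k-1$ integer ties in $[-W,W]$ have a maximal line of negative slope.

At each such tie, select the upper cell whose line is maximal and has the smallest slope. By (T), the selected cells are distinct and appear in order of precedence. Let $G$ be the set of selected cells, and write $\theta_P$ for the tie at which $P$ was selected. We must show that
\begin{equation}\label{eq:G}
|G|\le2k-1 .
\end{equation}
If $P$ precedes $Q$ in $G$, then, because $L_Q$ has negative slope,
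\begin{equation}\label{eq:mono}
E(\theta_Q)=L_Q(\theta_Q)<L_Q(\theta_P)\le E(\theta_P).
\end{equation}

Call $P=(j,l)\in G$ \emph{heavy} if $\deg X_{ll}>E(\theta_P)+\alpha_l/2$. Call a chain \emph{blocked} if the column of one of its heavy cells is the row of another of its cells. An unblocked chain of length at most three satisfies Lemma \ref{lem:det}(ii). By (X1) and (X3), we obtain:
\begin{enumerate}
\item[(C1)] Every $3$-chain in $G$ is blocked.
\item[(C2)] Every $2$-chain in $G$ with both rows at most $h$, or with both columns greater than $k$, is blocked.
\end{enumerate}

\subsubsection{No Heavy Cell}
In this case $G$ has no $3$-chain. By (X2), $l-j$ takes at most $k-1$ values on $G$, so $|G|\le2k-2$.

In the remaining cases, Lemma \ref{lem:two} provides indices $a<b$, and every heavy cell lies in column $a$ or column $b$. Since $\Delta\ne0$, (X3) gives $a\le k$. By (\ref{eq:mono}) and Lemma \ref{lem:two}, we also have:
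\begin{enumerate}
\item[(C3)] Every cell of $G$ that follows a heavy cell has $a$ or $b$ as an index.
\end{enumerate}

\subsubsection{Heavy Cells in Column $a$ Only}
By (C3), all cells of $G$ are in columns $l\ge a$. Every blocked chain has a cell in row $a$ and a cell in column $a$. If $h=0$, Lemma \ref{lem:comb} gives $|G|\le2k-2$. If $h\ge1$, let
\[
H=G\cup\{(j,d):j\le h\}\cup\{(1,l):k<l\le d\}.
\]
By (X2), this adds $2h-1$ cells. They all lie in rows at most $h$ and in columns greater than $k\ge a$.

We check the hypothesis of Lemma \ref{lem:comb}. By (C1), we need only consider a $3$-chain $(P_1,P_2,P_3)$ containing an added cell. Added cells lie in row $1$ or column $d$, so $P_2\in G$.

Suppose that $P_1$ is added. Then the row of $P_2$ is less than $h$, so its column is at most $k$ by (X2). Hence $P_3\in G$, and $(P_2,P_3)$ is blocked by (C2), as required. If $P_1$ is not added, then $P_3$ is, and $(P_1,P_2)$ is a $2$-chain of $G$ in columns greater than $k$. It has no heavy cell, which contradicts (C2).

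Lemma \ref{lem:comb} now gives $|G|\le2d-2-(2h-1)=2k-1$.

\subsubsection{A Heavy Cell in Column $b$}
Let $\theta_*$ be the tie of such a cell, so that $E(\theta_*)-M<-\alpha_b/2$. Let $S$ be the set of cells of $G$ having $a$ as an index, and let $R=G\setminus S$. By (C3), all cells of $R$ are in columns $l\ge b$. We first show that $R$ behaves as if $\X$ had rank one.

Rows $a$ and $b$ span the row space of $\X$. Thus $X_{jl}=\lambda_jX_{al}+\mu_jX_{bl}$ for all $j,l$, where
\[
\lambda_j=\frac{X_{ja}X_{bb}-X_{jb}X_{ba}}{\Delta},\qquad
\mu_j=\frac{X_{jb}X_{aa}-X_{ja}X_{ab}}{\Delta}.
\]
For $j\notin\{a,b\}$, consider the two quantities
\begin{equation}\label{eq:lm}
\deg\lambda_j+(\alpha_j-\alpha_a)\theta,\qquad \deg\mu_j+(\alpha_j-\alpha_b)\theta .
\end{equation}
At $\theta=\theta_*$, both are at most $E(\theta_*)-M<-\alpha_b/2$.

If $j>b$, both remain negative for $\theta\le\theta_*$. A cell $P=(j,l)\in G$ with $j>b$ would have $l>b$ and $\theta_P<\theta_*$. It would then satisfy
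\[
L_{jl}(\theta_P)<\max\big(L_{al}(\theta_P),L_{bl}(\theta_P)\big)\le E(\theta_P),
\]
which is false. So all rows of $G$ are at most $b$.

If $j<b$ and $j\ne a$, the first quantity in (\ref{eq:lm}) varies by at most $2W\alpha_b/B<\alpha_b/2$ on $[-W,W]$, so it is negative throughout. Also $\lambda_b=0$. Define the rank-one matrix $Y_{jl}=\mu_jX_{bl}$. For $j\le b$, $j\ne a$, $l\ne a$ and $|\theta|\le W$, we obtain
\[
\deg(X_{jl}-Y_{jl})+(\alpha_j-\alpha_l)\theta<E(\theta).
\]
Consequently $\deg Y_{jl}=\deg X_{jl}$ on $R$, and an unblocked $2$-chain in $R$ would satisfy Lemma \ref{lem:det}(ii) for $\mathbf Y$. That is impossible for a matrix of rank one. Since $R$ has no cell in column $a$, we conclude:
\begin{enumerate}
\item[(C4)] Every $2$-chain in $R$ has its first cell in row $b$ and its second in column $b$.
\end{enumerate}
In particular $|R|\le|V(R)|$, by Lemma \ref{lem:nested}(ii). We finish according to the positions of $a$ and $b$.

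\emph{Case $b>k$.} By (C2) and $a\le k$, the cells of $G$ in columns greater than $k$ satisfy the hypothesis of Lemma \ref{lem:nested}(ii). Their indices lie in $\J$, so there are at most $k$ of them. Every other cell belongs to $S$ and has both indices in $[k]$. There are at most $k-1$ of those, and (\ref{eq:G}) follows.

\emph{Case $b\le k$ and $a\le h$.} By (X2), $|S|\le k-1$. By (X3), each row $j\le h$ of $\X$ is a multiple of row $a$, so $\mu_j=0$. Since $\mathbf Y$ is non-zero on $R$, we get $V(R)\subset\J$. Hence $|R|\le k$, and (\ref{eq:G}) follows.

\emph{Case $h<a<b\le k$.} The $2$-chains described in (C2) cannot be blocked in this case, so there are none. Call an index \emph{shared} if it occurs in both $S$ and $R$ and lies outside $\I\cap\J$. Let $o$ be the number of shared indices. Each cell of $S$ is determined by its index other than $a$, so
\begin{equation}\label{eq:o}
|S|+|V(R)|\le(d-1)+(k-h-1)+o=2k-2+o .
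\end{equation}
This proves (\ref{eq:G}) if $o\le1$. For $o\ge2$, we show that $o=2$ and $|R|\le|V(R)|-1$, which again suffices.

A shared index $i\le h$ gives the cell $(i,a)\in S$ and a cell of $R$ in row $i$. There is at most one such index. Indeed, if $i<i'$ were two, a cell of $R$ in row $i'$ would form a $2$-chain with $(i,a)$, with both rows at most $h$. A shared index $l>k$ gives the cell $(a,l)\in S$ and a cell of $R$ in column $l$.

Suppose that both kinds occur. By (X2), the first cell $P$ of $R$ has column greater than $k$ and row greater than $h$. It forms a $2$-chain with a cell of $R$ in the shared row $i\le h$, so $P$ is in row $b$ by (C4). Every cell of $R$ outside row $b$ forms a $2$-chain with $P$, and so lies in column $b$. Thus all cells of $R$ have $b$ as an index, and $|R|=|V(R)|-1$. Two shared columns $l>l'>k$ would give the excluded $2$-chain $((b,l),(a,l'))$. So $o=2$.

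Suppose instead that all shared indices exceed $k$. Let $l$ be the largest and $l'<l$ the smallest. A cell of $R$ in a column greater than $l'$ has row less than $a$, since otherwise it would form a $2$-chain with $(a,l')$. A cell of $R$ in a column strictly between $k$ and $l$ has row greater than $a$, since otherwise it would form a $2$-chain with $(a,l)$. So $R$ has no cell in a column strictly between $l'$ and $l$, and $o=2$. The first cell of $R$ in column $l'$ has two new indices and is not the first cell of $R$. Lemma \ref{lem:nested} gives $|R|\le|V(R)|-1$.

This proves (\ref{eq:G}) in all cases, and with it Proposition \ref{prop:ties}. \hfill$\square$

\subsubsection{Proof of Theorem \ref{thm:main}}
Real signals have equal magnitudes at $\omega$ and $-\omega$, so (a) follows from (b) applied to $\Omega\cup(-\Omega)$.

For (b), fix a pair of supports, labeled as in Section \ref{sub:notation}. Choose $w\in\Z^D$ such that $\theta(\omega)=\langle w,\omega\rangle$ is injective on $\Omega$. Choose $W\ge1$ with $|\theta(\omega)|\le W$ on $\Omega$, and put $\alpha_j=(8W+3)^j$. Since the grid is generic, there is a degree on $\C$ with $\deg e^{-\mathrm i\tau_{j,s}}=\alpha_jw_s$. Then $\deg A_{\omega j}=\alpha_j\theta(\omega)$. The terms of (\ref{eq:F}) have degrees $\deg\tr\X$ and $L_{jl}(\theta(\omega))$.

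If $\rr(\x)\ne\rr(\z)$ and $F$ vanishes on $\Omega$, then every $\theta(\omega)$ is a tie. This contradicts Proposition \ref{prop:ties}. So the measurements determine $\rr(\x)$.

Now suppose that (\ref{eq:stable}) fails for every $c$. There are finitely many pairs of supports, so for one pair the following holds: for every $\varepsilon>0$ there exist $\x,\z$ with
\begin{equation}\label{eq:eps}
\sum_{\omega\in\Omega}F(\omega)^2<\varepsilon^2\|\rr(\x)-\rr(\z)\|_2^2 .
\end{equation}
This is a first-order statement about the real and imaginary parts of $\x$ and $\z$. By the Tarski--Seidenberg principle, it holds in every real closed field containing $\R$, and in particular in the field of real Puiseux series in a positive infinitesimal $\varepsilon$ \cite{BCR}. We obtain vectors $\x,\z$ satisfying (\ref{eq:eps}) whose entries lie in the field $K$ of complex Puiseux series, with conjugation acting on the coefficients.

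Extend the degree from $\C$ to $K$ by
\[
\deg(u\varepsilon^q+\text{higher powers})=(-q,\deg u),\qquad u\in\C\setminus\{0\}.
\]
Here $\Gamma=\Q\times\R$ is ordered lexicographically, and $\R$ is identified with $\{0\}\times\R$. Let $q$ be the least exponent occurring in $\rr(\x)-\rr(\z)$. The first coordinate of $E(\theta)$ is $-q$, while (\ref{eq:eps}) shows that every exponent in $F(\omega)$ is at least $q+1$. So $\deg F(\omega)<E(\theta(\omega))$, and again every $\theta(\omega)$ is a tie. This contradicts Proposition \ref{prop:ties} and proves (\ref{eq:stable}).

Finally, (\ref{eq:F}) is linear in $\rr(\x)-\rr(\z)$, with coefficients that depend continuously on the grid. So (\ref{eq:stable}) persists, with constant $c/2$, on all nearby grids. The set of grids in question is therefore open. It has full measure because it contains the generic grids. \hfill$\square$

\subsubsection{Proof of Corollary \ref{cor:l0}}
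This last step is standard; see for instance \cite{JM}. A minimizer $\z$ is $k$-sparse, so $\rr(\z)=\rr(\x)$ by Theorem \ref{thm:main}. For each $j$, choose distinct indices $l,p\ne j$ in the support of $\x$. Then
\[
|x_j|^2=\frac{|x_j\bar x_l|\,|x_j\bar x_p|}{|x_l\bar x_p|}=\frac{|z_j\bar z_l|\,|z_j\bar z_p|}{|z_l\bar z_p|}=|z_j|^2 .
\]
Hence $\x\x^*=\z\z^*$. \hfill$\square$

\subsection{Proof of the Necessary Conditions}

We prove Theorem \ref{thm:lower}. The numbers $e^{-\mathrm i\tau_j/2}$ are algebraically independent, so we may give them the degrees $2^j$. These have distinct differences, and (T) yields:
\begin{enumerate}
\item[(Z)] A non-trivial linear combination of $s$ of the functions $1$ and $e^{-\mathrm i(\tau_j-\tau_l)\omega}$, $j\ne l$, has at most $s-1$ zeros in $\frac12\Z$.
\end{enumerate}

We first treat real signals, allowing $\Omega\subset\frac12\Z$. By symmetry, and by adding frequencies, we may assume that $\Omega$ consists of exactly $m_0$ non-negative numbers. Choose disjoint $k$-sets $\I,\J\subset[n]$. By (Z), $\A\x\ne0$ for every non-zero $k$-sparse $\x$. So the formula
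\[
f(\x,\z)=\frac{|\A\x|^2}{\|\A\x\|_2^2}-\frac{|\A\z|^2}{\|\A\z\|_2^2},\qquad \x\in\R^{\I}\setminus\{0\},\quad \z\in\R^{\J}\setminus\{0\},
\]
defines a smooth map from $\R\mathrm P^{k-1}\times\R\mathrm P^{k-1}$ to the hyperplane $\mathbf 1^\perp\subset\R^{m_0}$. It vanishes at the $k^2$ pairs of coordinate vectors $(\mathbf e_a,\mathbf e_b)$ with $a\in\I$ and $b\in\J$.

At such a pair, the image of the differential of $f$ is spanned by the orthogonal projections onto $\mathbf 1^\perp$ of the $2k-2$ vectors
\[
\big(\cos((\tau_j-\tau_a)\omega)\big)_{\omega\in\Omega},\quad j\in\I\setminus\{a\},\qquad
\big(\cos((\tau_l-\tau_b)\omega)\big)_{\omega\in\Omega},\quad l\in\J\setminus\{b\}.
\]
On any $2k-1$ non-negative points of $\frac12\Z$, these cosines and the constant function are linearly independent. Indeed, a dependence would give an even sum of at most $4k-3$ exponentials with at least $4k-3$ zeros, contrary to (Z). Thus, for either value of $m_0$, the map $f$ is a submersion at all $k^2$ pairs.

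If $k$ is even, the domain of $f$ has dimension $2k-2$ and the target has dimension $2k-3$. The zero set then contains a curve, so $f$ has a further zero. If $k$ is odd, the dimensions are equal. A smooth map from a closed manifold to a Euclidean space of the same positive dimension is not surjective, so it has degree zero modulo two \cite{Milnor}. Since $k^2$ is odd, $f$ again has a further zero.

After scaling, this zero gives real vectors with disjoint supports, not both $1$-sparse, such that $|\A\x|=|\A\z|$. If both were $2$-sparse, (\ref{eq:F}) would be a non-trivial sum of at most five exponentials with at least $2m_0-1\ge7$ zeros. This contradicts (Z). So we may assume $\|\x\|_0\ge\max(3,\|\z\|_0)$, and then $\x$ is not the unique solution of (\ref{eq:l0}) up to global phase.

Now let $\Omega$ consist of at most $2m_0$ consecutive integers, with midpoint $\omega_c\in\frac12\Z$. Then $|\omega-\omega_c|$ takes at most $m_0$ values. Take real $\x,\z$ as above for these values, and multiply their $j$th entries by $e^{\mathrm i\omega_c\tau_j}$. The resulting complex vectors have equal magnitudes on $\Omega$. \hfill$\square$

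\subsection{Proof for Golomb Rulers}

We prove Theorem \ref{thm:golomb}. Suppose that $|\A\x|=|\A\z|$ and $\rr(\x)\ne\rr(\z)$. Restrict to the $d\le2k$ indices in the union of the supports, now labeled so that $g_1<\dots<g_d$. Choose $\deg e^{-\mathrm i\gamma}=1$, and put $\alpha_j=-\beta_j=g_j$. The lines associated with (\ref{eq:F}) have distinct slopes, and every $\omega\in\Omega$ is a tie.

At each $\omega\in\Omega$ with a maximal line of negative slope, select the maximal line of smallest slope. This gives a sequence of distinct upper cells. By Lemma \ref{lem:two}, the cells selected at points where $M>E(\omega)$ all contain one of two fixed indices. There are at most $2(d-1)$ of them.

Each remaining cell maximizes $L_{jl}(\omega)$ over all $j,l$, including $j=l$. By Lemma \ref{lem:det}(i), no three of these cells have strictly decreasing rows as $\omega$ increases. The same lemma, applied to $\X^T$ with row weights $-g_l$ and column weights $g_j$, shows that no three have strictly increasing columns.

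A sequence with no strictly decreasing subsequence of length three splits into two non-decreasing subsequences: the terms preceded by a larger term, and the others. Splitting by rows and then by columns gives four subsequences, along each of which $j$ is non-decreasing and $l$ is non-increasing. On each of them $l-j$ strictly decreases, so each has at most $d-1$ cells.

Thus at most $6(d-1)$ points of $\Omega$ have a maximal line of negative slope. By transposition, the same holds for positive slopes. So $|\Omega|\le12(d-1)<24k$, a contradiction. \hfill$\square$

\section{Discussion and Conclusion}\label{sec:conc}

On a generic grid, low-pass Fourier magnitudes determine sparse signals with at least three non-zero entries from $2k$ measurements in the real case and $4k-1$ in the complex case. The first count equals the one in \cite{AT,WX} for unstructured real matrices. The second is one larger than their complex count, and Theorem \ref{thm:lower} shows that on the line this extra measurement is needed for odd $k\ge3$ and $n\ge 2k$. Generic Vandermonde matrices attain both counts with no exceptional signals.

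Since the frequencies are arbitrary, the results also give minimum distance bounds, in the coding-theoretic spirit of \cite{AT}. On a generic grid, two $k$-sparse signals with different autocorrelations have equal magnitudes at no more than $4k-2$ integer frequencies. So $4k-1+2e$ magnitudes determine the autocorrelation even when $e$ of them are corrupted arbitrarily.

Distinct differences alone do not give a linear count. Let $k-1$ be a prime power and $N=k^2-k+1$. By Singer's theorem \cite{Singer}, there are integers $g_1,\dots,g_k$ whose differences cover each non-zero residue modulo $N$ exactly once. On the grid $\tau_j=2\pi g_j/N$, the all-ones vector has intensity $k-1$ at $\omega=1,\dots,k^2-k$, and so does a single spike of height $\sqrt{k-1}$. The hypothesis on $\gamma$ in Theorem \ref{thm:golomb} therefore cannot simply be dropped.

Several questions remain. For even $k$, our necessary and sufficient counts differ by one in the real case, and by two for consecutive frequencies in the complex case. Our method does not cover the full uniform grid, where repeated differences allow further cancellation. The proof of (\ref{eq:stable}) gives no useful estimate of $c$, which must be small when grid points are close together. Finally, we do not know a polynomial-time decoder at these measurement counts.

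\begin{thebibliography}{99}

\bibitem{Millane} R.~P. Millane, ``Phase retrieval in crystallography and optics,'' \emph{J. Opt. Soc. Am. A}, vol.~7, pp.~394--411, 1990.

\bibitem{Balan} R.~Balan, P.~Casazza, and D.~Edidin, ``On signal reconstruction without phase,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~20, pp.~345--356, 2006.

\bibitem{AT} M.~Ak\c{c}akaya and V.~Tarokh, ``New conditions for sparse phase retrieval,'' arXiv:1310.1351, 2013.

\bibitem{WX} Y.~Wang and Z.~Xu, ``Phase retrieval for sparse signals,'' arXiv:1310.0873, 2013.

\bibitem{AT08} M.~Ak\c{c}akaya and V.~Tarokh, ``A frame construction and a universal distortion bound for sparse representations,'' \emph{IEEE Trans. Signal Process.}, vol.~56, 2008.

\bibitem{Ranieri} J.~Ranieri, A.~Chebira, Y.~M. Lu, and M.~Vetterli, ``Phase retrieval for sparse signals: Uniqueness conditions,'' arXiv preprint, 2013.

\bibitem{OE} H.~Ohlsson and Y.~C. Eldar, ``On conditions for uniqueness in sparse phase retrieval,'' arXiv:1308.5447, 2013.

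\bibitem{CEG} Y.~Chen, Y.~C. Eldar, and A.~J. Goldsmith, ``An algorithm for exact super-resolution and phase retrieval,'' arXiv:1310.7552, 2013.

\bibitem{BP} R.~Beinert and G.~Plonka, ``Sparse phase retrieval of one-dimensional signals by Prony's method,'' arXiv:1701.08947, 2017.

\bibitem{BH} R.~Beinert and M.~Hasannasab, ``Phase retrieval and system identification in dynamical sampling via Prony's method,'' arXiv:2103.10086, 2021.

\bibitem{AKT} A.~Aldroubi, I.~Krishtal, and S.~Tang, ``Phaseless reconstruction from space-time samples,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~48, 2020.

\bibitem{Rajaei} R.~Rajaei, ``Phase retrieval from power-generated samples: Characterizations and sharp bounds for real spectra,'' arXiv:2612.23443, 2026.

\bibitem{Kap} D.~Kapetanovic, ``Signal recovery from product of two Vandermonde matrices,'' arXiv:2401.15517, 2024.

\bibitem{Lenstra} H.~W. Lenstra, Jr., ``On the factorization of lacunary polynomials,'' in \emph{Number Theory in Progress}, vol.~1. de Gruyter, 1999.

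\bibitem{KPTT} P.~Koiran, N.~Portier, S.~Tavenas, and S.~Thomass\'e, ``A $\tau$-conjecture for Newton polygons,'' \emph{Found. Comput. Math.}, vol.~15, 2015.

\bibitem{Sturmfels} B.~Sturmfels, ``Gr\"obner bases and Stanley decompositions of determinantal rings,'' \emph{Math. Z.}, vol.~205, 1990.

\bibitem{Roth} R.~M. Roth, ``Maximum-rank array codes and their application to crisscross error correction,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, 1991.

\bibitem{FS} M.~A. Forbes and A.~Shpilka, ``On identity testing of tensors, low-rank recovery and compressed sensing,'' in \emph{Proc. ACM STOC}, 2012.

\bibitem{Baker} A.~Baker, \emph{Transcendental Number Theory}. Cambridge University Press, 1975.

\bibitem{EP} A.~J. Engler and A.~Prestel, \emph{Valued Fields}. Springer, 2005.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{JM} P.~Jaming and A.~Mayeli, ``Dynamical phase retrieval for Schr\"odinger evolution on finite graphs,'' arXiv:2607.26705, 2026.

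\bibitem{Milnor} J.~Milnor, \emph{Topology from the Differentiable Viewpoint}. University Press of Virginia, 1965.

\bibitem{Singer} J.~Singer, ``A theorem in finite projective geometry and some applications to number theory,'' \emph{Trans. Amer. Math. Soc.}, vol.~43, pp.~377--385, 1938.

\end{thebibliography}

\end{document}
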